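\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Bb}{\mathcal{B}_b(E)}
\newcommand{\Vs}{V_\star}
\newcommand{\Vp}{V_{\mathrm{prod}}}
\newcommand{\Vf}{V_{\mathrm{FK}}}
\newcommand{\Zi}{Z^{\mathrm{ind}}_N}
\newcommand{\Zo}{Z^{\mathrm{one}}_N}
\newcommand{\tv}{\mathrm{tv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}

\title{Asymptotically Optimal Estimators of Normalizing Constants
from Sequential Monte Carlo Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One run of a sequential Monte Carlo (SMC) sampler supports many unbiased estimators of a ratio of
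normalizing constants. We determine the best accuracy that any estimator can achieve as the number
of particles grows. The number of levels is fixed, the potentials are positive with a known upper
bound, and the initial law and the invariant kernels are accessible only by simulation. No mixing
or reversibility is assumed. The local asymptotic minimax relative variance is given by a
variational formula. We construct an estimator which is asymptotically normal with this variance,
non-negative and exactly unbiased. It is computed from one run with multinomial resampling and needs
no further likelihood evaluations. When the particles are divided among independent runs, the bound
is also attained in mean square. The usual product estimator is optimal only under a degenerate
condition, which we identify. In a Gaussian tempering example with one Metropolis move per level,
its asymptotic variance is exponential in the number of levels, while the optimal variance is at
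most linear.
\end{abstract}

\section{Introduction}

Ratios of normalizing constants determine Bayes factors and free energy differences, and non-negative
unbiased estimates of them drive pseudo-marginal algorithms \cite{AR}. When the likelihood requires
the solution of a differential equation, every simulated point is expensive. One would then like the
estimate to use all of the information that the simulation has produced.

Let $\eta_0,\dots,\eta_L$ be probability measures on a space $E$, with
$\eta_l(du)\propto\kappa_l(u)du$. The level $l$ may index a temperature, a number of observations or
a mesh. The aim is to estimate
\begin{equation}
Z=\int_E\kappa_L(u)du\Big/\int_E\kappa_0(u)du .
\end{equation}
A sequential Monte Carlo (SMC) sampler \cite{DDJ} draws particles from $\eta_0$. It then alternately
resamples them with the potentials $G_l=\kappa_{l+1}/\kappa_l$ and moves them with Markov kernels
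satisfying $\eta_lM_l=\eta_l$. The usual estimator of $Z$ is the product of the average potentials.
It is unbiased for the normalizing constant of any Feynman--Kac model \cite{DM}, whether or not the
kernels are invariant.

Del Moral, Jasra, Law and Zhou \cite{DJLZ}, working with the multilevel sampler of \cite{BJLTZ},
observed that invariance yields a second unbiased estimator from the same particles, in the form of a
telescoping sum. They noted that the identity behind it fails for general Feynman--Kac models, and
they proved variance bounds that give the same cost for the two estimators. This leaves open how much
can be gained from invariance, and which estimator is best.

For independent samples from each $\eta_l$ the answer is classical. The efficient estimator is
Bennett's acceptance ratio for two distributions \cite{Be,MW}, and the biased sampling maximum
likelihood estimator for several \cite{GVW,KMMNT,SC}. We adopt the formulation of \cite{KMMNT}, in
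which the density ratios are known and the underlying measure is treated as unknown. Efficiency
bounds for one ergodic Markov chain are given in \cite{GW,KSW}. For several reversible chains on a
finite space, maximum likelihood is developed in \cite{WMRN}.

For SMC, finite-sample analyses such as \cite{CDG,LCV} concern the product estimator and close
variants, and the lower bound of \cite{LCV} is a bound for that estimator. Proposed alternatives
include path sampling \cite{ZJA}, recycling of earlier particles \cite{NSPD} and control variates
built from gradients \cite{SOMD}. Other improvements change the sampler itself \cite{DC,HBDD}. We
know of no earlier lower bound for all estimators computable from a run, and of no estimator shown to
be optimal among them.

This article gives both, for positive bounded potentials, fixed $L$, and $N_l\sim n_lN$ particles at
level $l$ with $N\to\infty$. The optimal relative variance is $\Vs/N$, where for reversible kernels
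\begin{equation}\label{eq:intro}
\Vs=\sup_{\phi}\ \frac{\big(\eta_L(\phi)-\eta_0(\phi)\big)^2}
{n_0\Var_{\eta_0}(\phi)+\sum_{l=1}^{L-1}n_l
\big\langle\phi,\frac{1-M_l}{1+M_l}\phi\big\rangle_{\eta_l}} .
\end{equation}
The general formula is \eqref{eq:Vstar}. The main results need no mixing assumption.
\begin{itemize}
\item If $\eta_0$ and the kernels are accessible only by simulation, no estimator improves on $\Vs$
in the local minimax sense (Theorem \ref{th:lower}). This also holds for ergodic parallel tempering
and for separate ergodic chains with the same numbers of moves.
\item The bound is attained by a non-negative, exactly unbiased estimator (Theorem \ref{th:upper}).
It is attained in distribution from a single run, and in mean square from independent runs of the
same total size.
\item If the kernels are not known to be invariant, the resampling noise can be removed from the
product estimator, and nothing else can (Theorem \ref{th:fk}). Knowing invariance can reduce the
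asymptotic variance by a further factor that is exponential in $L$ (Proposition \ref{prop:ex}).
\end{itemize}
In particular, the identity of \cite{DJLZ}, applied to arbitrary functions and combined with a
correction for resampling, already contains every possible first-order improvement.

The corrections are related to control variates for Markov chains \cite{HG,DK}, and the lower bound
uses the H\'ajek--Le Cam theory. The additional ingredients are a perturbation that keeps all the
kernels invariant at once, a rule that enforces positivity without bias, and an exact extraction of
independent runs from one interacting run. The results are asymptotic. The optimal corrections are
learned by regression, so the value of $N$ at which $\Vs$ is approached depends on how well they can
be approximated. We make no claim about that value in high dimension.

Section \ref{sec:est} describes the sampler and the estimators. Section \ref{sec:theory} states the
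theorems and their consequences, including those for multilevel cost. Section \ref{sec:ex} works out
an example. The theorems are proved in the appendices.

\section{Estimation}\label{sec:est}

\subsection{Notations}

The state space $(E,\mathcal E)$ is standard Borel, and $\Bb$ is its set of bounded measurable real
functions. For a measure $\mu$, a kernel $M$ and a function $f$, the symbols $\mu(f)$, $Mf$ and
$\mu M$ have their usual meanings. We write $f\mu$ for the measure with density $f$, and
$\mu\otimes M$ for $\mu(du)M(u,dv)$. Also $\|\mu-\nu\|_\tv=\sup_A|\mu(A)-\nu(A)|$ and
$\chi^2(\nu|\mu)=\Var_\mu(d\nu/d\mu)$.

The integer $L\geq2$ and the potentials are fixed and known. They satisfy:
\begin{itemize}
\item[({\bf A1})] $0<G_l(u)\leq1$ for all $u\in E$ and $0\leq l<L$.
\end{itemize}
Any known upper bound can be reduced to $1$ by multiplying each $\kappa_l$ by a constant. Put
$$
w_l=\prod_{p<l}G_p,\quad \gamma_l=w_l\eta_0,\quad Z_l=\gamma_l(1),\quad
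\bar w_l=\frac{w_l}{Z_l},\quad \eta_l=\bar w_l\eta_0,\quad \bar G_l=\frac{G_l}{\eta_l(G_l)},
$$
so that $Z=Z_L$. A \emph{model} is a collection $\sfm=(\eta_0,M_1,\dots,M_{L-1})$ with
$\eta_lM_l=\eta_l$ for each $l$. We set $M_0(u,\cdot)=\eta_0$ and $J_l=\eta_l\otimes M_l$, and
compare models by
$$
d(\sfm,\sfm')=\sum_{l=0}^{L-1}\|J_l-J'_l\|_\tv .
$$
Sums over $l$ run from $0$ to $L-1$ unless otherwise indicated.

\subsection{Algorithm}

Fix $n_0,\dots,n_{L-1}>0$ and let $N_l=\lceil n_lN\rceil$. A \emph{run with sizes $(N_l)$} is the
following procedure.
\begin{enumerate}
\item Draw $U_0^1,\dots,U_0^{N_0}$ independently from $\eta_0$.
\item For $l=1,\dots,L-1$, and independently for $i=1,\dots,N_l$, choose a parent $j$ with
probability proportional to $G_{l-1}(U_{l-1}^j)$. Set $\check U_l^i=U_{l-1}^j$ and draw $U_l^i$ from
$M_l(\check U_l^i,\cdot)$.
\end{enumerate}
A sampler that also moves its particles at the target level is covered by appending a potential equal
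to $1$. Let $\check\eta_l^N$ and $\eta_l^N$ be the empirical measures of the level $l$ particles
before and after the move. Define
$$
\widehat Z_l=\prod_{p<l}\eta_p^N(G_p),\qquad \gamma_l^N=\widehat Z_l\eta_l^N,\qquad
\check\gamma_l^N=\widehat Z_l\check\eta_l^N .
$$

\subsection{Normalizing Constant}

The product estimator is $\widehat Z_L$. With $H_{L-1}=\bar G_{L-1}$ and
$H_l=\bar G_lM_{l+1}H_{l+1}$, its relative variance is asymptotic to $\Vp/N$, where
$$
\Vp=\sum_l\frac{\Var_{\eta_l}(H_l)}{n_l}.
$$

For $\varphi\in\Bb$, the three variables $\gamma_{l-1}^N(G_{l-1}\varphi)$,
$\check\gamma_l^N(\varphi)$ and $\gamma_l^N(\varphi)$ all have mean $\gamma_l(\varphi)$. This follows
by induction on $l$, with invariance used for the third. Hence, for any collection
$\theta=(f_l,g_l)_{1\leq l<L}$ in $\Bb$, the variable
\begin{equation}\label{eq:Xi}
\Xi(\theta)=\sum_{l=1}^{L-1}\Big\{\gamma_l^N(f_l)+\check\gamma_l^N(g_l)
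-\gamma_{l-1}^N\big(G_{l-1}(f_l+g_l)\big)\Big\}
\end{equation}
has mean zero, and
$$
T(\theta)=\widehat Z_L-\Xi(\theta)
$$
is unbiased in every model. The choice $f_l=G_l-1$, $g_l=0$ gives the telescoping estimator of
\cite{DJLZ}. The best $\theta$ depends on the model, and $T(\theta)$ can be negative. The next two
subsections deal with both difficulties.

\subsection{Estimator from Independent Runs}\label{sec:ind}

Fix a dictionary $\psi_1,\psi_2,\dots$ with $|\psi_k|\leq1$ whose span is dense in $L^2(\mu)$ for
every probability $\mu$ on $E$. The indicators of a countable algebra generating $\mathcal E$ are one
choice. Put
$$
R=\lfloor N^{1/2}\rfloor,\quad R_0=\lceil N^{1/4}\rceil,\quad K=\lceil\log N\rceil,\quad B=4LK^2,
\quad m_l=\Big\lfloor\Big(1-\frac1K\Big)^l\frac{N_l}{R}\Big\rfloor .
$$
We always take $N$ large enough that $2\leq R_0<R$ and all $m_l\geq1$. This does not involve the
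model. Let $\Theta_K$ be the set of $\theta$ whose components have the form
$\sum_{k\leq K}c_k\psi_k$ with $|c_k|\leq K$. By (A1), $|\Xi(\theta)|\leq B$ on $\Theta_K$.

Make $R$ independent runs with sizes $(m_l)$, marked by a superscript $r$. Together they use at most
$N_l$ particles at level $l$. Let $\widehat\theta$ minimize the sample variance of
$T^1(\theta),\dots,T^{R_0}(\theta)$ over $\Theta_K$. This is a constrained least squares problem, and
ties are broken by taking the coefficient vector of least norm. Starting from $Y_0=0$, set
\begin{equation}\label{eq:bank}
Y_r=Y_{r-1}+\widehat Z_L^r-\iota_r\,\Xi^r(\widehat\theta),\qquad
\iota_r=\mathbf 1\{r>R_0,\ Y_{r-1}\geq B\},\qquad \Zi=\frac{Y_R}{R}.
\end{equation}
A correction is thus applied only when the running total can absorb it, and the decision is made
before the run is examined.

\subsection{Estimator from a Single Run}\label{sec:one}

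Now take one run with sizes $(N_l)$. At level $0$, form $R$ disjoint groups of $m_0$ consecutive
particles. At level $l$, let group $r$ consist of the first $m_l$ particles whose parents lie in group
$r$ of level $l-1$. If some group has fewer than $m_l$ offspring, the extraction fails and stops.

Given the past, the offspring counts of the groups are multinomial, with cell probabilities
$$
p_r=\sum_{j\in\text{group }r}G_{l-1}(U_{l-1}^j)\Big/\sum_{j=1}^{N_{l-1}}G_{l-1}(U_{l-1}^j)
$$
and one more cell for the ungrouped particles. The conditional probability $q_l$ of success at level
$l$ is therefore a known function of the weights. It is positive, since $Rm_l\leq N_l$. Let
$\Omega=(q_1\cdots q_{L-1})^{-1}$ if the extraction succeeds at every level. Define
$$
\Zo=\Omega\times\big(\text{the estimator \eqref{eq:bank}, with the $R$ groups treated as runs}\big)
$$
in that case, and $\Zo=\Omega=0$ otherwise. This uses the stored states, weights and parent indices,
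and values of the $\psi_k$. It needs no new evaluation of a potential and no new move.

\section{Theory}\label{sec:theory}

\subsection{Relative Variance Bounds}

For $a\in L^2(\eta_l)$ put
$$
\partial_la(u,v)=a(v)-M_la(u),\qquad \cV_l(a)=J_l\big((\partial_la)^2\big).
$$
Under (A1), $L^2(\eta_0)\subset L^2(\eta_l)$. For $\phi\in L^2(\eta_0)$ let
$$
I_l(\phi)=\sup_{a\in L^2(\eta_l)}\Big\{2\eta_l\big(\phi\,(a-M_la)\big)-\cV_l(a)\Big\}\in[0,\infty],
$$
so that $I_0(\phi)=\Var_{\eta_0}(\phi)$. Define
\begin{equation}\label{eq:Vstar}
\Vs=\Vs(\sfm)=\sup_{\phi\in L^2(\eta_0)}\Big\{2\big(\eta_L(\phi)-\eta_0(\phi)\big)
-\sum_ln_lI_l(\phi)\Big\}.
\end{equation}
Informally, if $\eta_0$ is tilted in the direction $\phi$, then $M_l$ must change in order to stay
invariant. The quantity $I_l(\phi)$ is the least Fisher information that one move carries about this
change; compare \cite{KSW}.

The lower bound covers more algorithms than SMC. A \emph{scheme} makes, for each $N$, a deterministic
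number $N_l\sim n_lN$ of calls to $M_l$. A call with input $u$ returns a fresh draw from
$M_l(u,\cdot)$. The level and the input of each call are chosen from the past and from auxiliary
randomness, by a rule that does not depend on the model. An \emph{estimator} is any measurable
function of the whole record, again not depending on the model. It may use the functions $G_l$
everywhere. It may not use a density of $\eta_0$ or the internal form of the kernels. Let $\nu_l^N$ be
the empirical measure of the inputs to $M_l$. Two further conditions on $\sfm$ will be used.

\begin{itemize}
\item[({\bf A2})] There is $\rho>0$ such that $M_l(u,\cdot)\geq\rho\,\eta_l$ for all $u$ and $l$.
\item[({\bf A3})] For $1\leq l<L$, if $\varphi_N\to\varphi$ in $L^1(\eta_l)$, then
$\nu_l^N(\varphi_N)\to\eta_l(\varphi)$ in probability under $\sfm$.
\end{itemize}

Condition (A2) follows from the mixing assumption of \cite{DJLZ}, and is needed only in Theorem
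\ref{th:lower}(ii). Under (A1), condition (A3) holds in every model for the schemes of Sections
\ref{sec:ind} and \ref{sec:one}; see Lemma \ref{lem:basic}. It also holds for separate ergodic chains
and for an ergodic parallel tempering chain, started from independent draws from $\eta_0$. Indeed, at
stationarity it follows from the ergodic theorem and Markov's inequality, and convergence in
probability survives an absolutely continuous change of the initial law.

For $\delta>0$ and $0<b\leq\infty$, the local risk of an estimator $T_N$ is
$$
\mathcal R_N(T_N;\delta,b)=\sup_{\sfm':\,d(\sfm,\sfm')\leq\delta}
\bbE_{\sfm'}\Big[b\wedge N\Big(\frac{T_N}{Z(\sfm')}-1\Big)^2\Big].
$$

\begin{theorem}\label{th:lower}
Assume (A1), and consider a scheme that satisfies (A3) at $\sfm$.
\begin{enumerate}[(i)]
\item For every sequence of estimators, every $\delta>0$ and every $0<b\leq\infty$,
$$
\liminf_{N\to\infty}\mathcal R_N(T_N;\delta,b)\geq\bbE[b\wedge\Vs\xi^2],\qquad\xi\sim\mathcal N(0,1).
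$$
If the kernels of $\sfm$ are reversible, this remains true when the supremum is restricted to models
with reversible kernels.
\item If $\sfm$ also satisfies (A2) and $T_N$ is unbiased in every model, then
$\liminf_N N\Var_{\sfm}(T_N)/Z^2\geq\Vs$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:upper}
Assume (A1). The following hold in every model.
\begin{enumerate}[(i)]
\item $\Zi>0$, $\Zo\geq0$ and $\bbE[\Zi]=\bbE[\Zo]=Z$.
\item Both $\sqrt N(\Zi/Z-1)$ and $\sqrt N(\Zo/Z-1)$ converge in law to $\mathcal N(0,\Vs)$.
Moreover $N\Var(\Zi)/Z^2\to\Vs$.
\item For every $b<\infty$,
$$
\lim_{\delta\to0}\limsup_{N\to\infty}\mathcal R_N(\Zi;\delta,\infty)\leq\Vs,\qquad
\lim_{\delta\to0}\limsup_{N\to\infty}\mathcal R_N(\Zo;\delta,b)\leq\Vs .
$$
\end{enumerate}
\end{theorem}

The two theorems match at $b=\infty$ for $\Zi$, and as $b\to\infty$ for $\Zo$. We do not bound the
second moment of $\Zo$, because $\Omega$ can be large on rare events.

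To isolate the role of invariance, enlarge the class of models to arbitrary Markov kernels. Define
recursively $\check\eta_l=\bar G_{l-1}\eta_{l-1}$ and $\eta_l=\check\eta_lM_l$, and set
$J_l=\check\eta_l\otimes M_l$ and $Z_l=\prod_{p<l}\eta_p(G_p)$. For invariant kernels these agree with
the earlier definitions. Put
$$
\Vf=\sum_l\frac{\cV_l(H_l)}{n_l}.
$$

\begin{theorem}\label{th:fk}
Assume (A1), and consider the schemes of Sections \ref{sec:ind} and \ref{sec:one} in the enlarged
class. The first assertion of Theorem \ref{th:lower}(i) holds with $\Vf$ in place of $\Vs$. So does
Theorem \ref{th:upper}, if all the $f_l$ in $\Theta_K$ are set to zero.
\end{theorem}

The quantity $\Vf$ is $\Vp$ with the resampling noise removed. A variance of this form is obtained
from ordered resampling in \cite{GCW}, and an analogous efficiency bound appears in off-policy
evaluation \cite{KU}. Theorems \ref{th:lower}, \ref{th:upper} and \ref{th:fk} are proved in
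Appendices \ref{app:lower}, \ref{app:upper} and \ref{app:fk}.

\subsection{Properties of the Optimal Variance}

Let $\cD_l(\phi)=\eta_l(\phi(\phi-M_l\phi))$ be the Dirichlet form of $M_l$. Let $\lambda_l\geq0$
satisfy $\cD_l\geq\lambda_l\Var_{\eta_l}$; one can take $\lambda_0=1$.

\begin{corollary}\label{cor:prop}
Assume (A1).
\begin{enumerate}[(i)]
\item $\Vs\leq\chi^2(\eta_L|\eta_0)/n_0$. Also, for every subsequence $0=l_0<\dots<l_k=L$ with
$\lambda_{l_j}>0$ for $j<k$,
$$
\Vs\leq\sum_{j=0}^{k-1}\frac{2\chi^2(\eta_{l_{j+1}}|\eta_{l_j})}{n_{l_j}\lambda_{l_j}} .
$$
\item If $M_l$ is reversible and $\mu_\phi$ is the spectral measure of $\phi$, then
$I_l(\phi)=\int\frac{1-x}{1+x}\mu_\phi(dx)$. This gives \eqref{eq:intro}, with the supremum over
non-constant $\phi\in L^2(\eta_0)$.
\item Replacing a reversible $M_l$ by an $\eta_l$-reversible kernel with a larger Dirichlet form does
not increase $\Vs$.
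\end{enumerate}
\end{corollary}

\begin{proof}
We have $\cV_l(\phi)\leq\int(\phi(v)-\phi(u))^2J_l(du,dv)=2\cD_l(\phi)$. Taking $a=\phi/2$ therefore
gives $I_l(\phi)\geq\cD_l(\phi)/2$. For $l<l'$ and $s>0$, the Cauchy--Schwarz inequality gives
$$
2\big(\eta_{l'}(\phi)-\eta_l(\phi)\big)\leq s\Var_{\eta_l}(\phi)+\chi^2(\eta_{l'}|\eta_l)/s .
$$
For the first bound in (i), use $(l,l',s)=(0,L,n_0)$. For the second, use $s=n_l\lambda_l/2$ and sum
along the subsequence.

For reversible $M_l$ we have $\cV_l(a)=\langle a,(1-M_l^2)a\rangle$. The upper bound on $I_l$ in (ii)
is then the Cauchy--Schwarz inequality. The choice $a=(1+s+M_l)^{-1}\phi$ gives
$$
I_l(\phi)\geq\int\frac{1-x}{1+s+x}\,\mu_\phi(dx)
=(2+s)\langle\phi,(1+s+M_l)^{-1}\phi\rangle-\langle\phi,\phi\rangle ,
$$
and (ii) follows as $s\downarrow0$. Inversion reverses the order of positive operators, so the last
expression increases with the Dirichlet form. This proves (iii).
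\end{proof}

When $M_l(u,\cdot)=\eta_l$ we have $I_l=\Var_{\eta_l}$, and $\Vs$ is the classical bound for
independent samples. Part (iii) is an analogue for SMC of the Peskun ordering \cite{Ti}. In the next
result, proved in Appendix \ref{app:fk}, $M_l^*$ is the adjoint of $M_l$ in $L^2(\eta_l)$.

\begin{corollary}\label{cor:eff}
Assume (A1). Then $\Vs\leq\Vf\leq\Vp$. Equality $\Vs=\Vp$ holds if and only if, for every
$1\leq l<L$ and almost everywhere,
$$
M_l\bar G_l=1\qquad\text{and}\qquad n_l\,(\bar G_0-M_l^*\bar G_0)=n_0\,(\bar G_l-1).
$$
\end{corollary}

So the product estimator is inefficient as soon as the mean of one potential after the move depends on
the starting point.

\begin{rem}
With a smaller dictionary, the proof gives Theorem \ref{th:upper}(i)--(ii) with $\Vs$ replaced by the
infimum of \eqref{eq:Vtheta} over the span. This is never larger than $\Vp$. A small dictionary can
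also be enough. Suppose that the potentials are functions of some statistic, and that the kernels are
reversible and preserve the functions of that statistic. Conditional expectation given the statistic
is then the same under each $\eta_l$ and commutes with $M_l$, so it does not increase $I_l$. Hence
$\Vs$ is that of the model induced on the statistic. For tempering with $M_l(u,\cdot)=\eta_l$,
functions of the log-likelihood therefore suffice in any dimension.
\end{rem}

\subsection{Cost Analysis}

Let $c_l$ be the cost of producing a particle at level $l$ and evaluating $\kappa_l$ and
$\kappa_{l+1}$ at it. As is usual when each evaluation is a numerical solve, only these costs are
counted. In particular, the regression is not. For fixed $L$, the smallest products of cost and
asymptotic variance are
$$
\mathcal C_L=\inf_{n}\Big(\sum_ln_lc_l\Big)\Vs,\qquad
\inf_n\Big(\sum_ln_lc_l\Big)\Vp=\Big(\sum_l\sqrt{c_l\Var_{\eta_l}(H_l)}\Big)^2 .
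$$
The second is the familiar multilevel expression, in which every level is paid for. In contrast,
letting $n_1,\dots,n_{L-1}\to0$ in Corollary \ref{cor:prop}(i) gives
$\mathcal C_L\leq c_0\chi^2(\eta_L|\eta_0)$. This passes to the continuum limit when the variance
rate exceeds the cost rate.

\begin{corollary}
Consider an infinite hierarchy with arbitrary invariant kernels, in which all $\kappa_l$ lie between
two known positive constants. Suppose that, with $h_l=2^{-l}$ and $\beta>\zeta>0$,
$$
\|\kappa_{l+1}/\kappa_l-1\|_\infty^2\leq Ch_l^\beta,\qquad c_l\leq Ch_l^{-\zeta}.
$$
Then $\mathcal C:=\liminf_L\mathcal C_L\leq c_0\chi^2(\eta_\infty|\eta_0)$. For every $c>\mathcal C$
and all small enough $\varepsilon$, there is an estimator of $Z_\infty=\lim_lZ_l$ with relative mean
square error at most $\varepsilon^2$ and cost at most $c\,\varepsilon^{-2}$.
\end{corollary}

\begin{proof}
Here $w_l=\kappa_l/\kappa_0$ is not rescaled, and $\|w_{l+1}-w_l\|_\infty^2\leq Ch_l^\beta$. So $w_l$
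converges uniformly, which gives the bound on $\mathcal C$.

Fix $L$, $n$ and $s\in(0,1)$. By Theorem \ref{th:upper}, applied after rescaling, $Z_L$ can be
estimated without bias and with variance at most $(1-s)\varepsilon^2Z_\infty^2$, at cost
$$
\Big\{\Big(\sum_ln_lc_l\Big)\frac{\Vs Z_L^2}{(1-s)Z_\infty^2}+o(1)\Big\}\varepsilon^{-2}.
$$
For each $l\geq L$ with $h_l^{(\beta+\zeta)/2}>\varepsilon^2$, add an independent estimate of
$\eta_0(w_{l+1}-w_l)$ based on $\lceil\varepsilon^{-2}h_l^{(\beta+\zeta)/2}\rceil$ draws from
$\eta_0$. These terms have total variance at most $Ch_L^{(\beta-\zeta)/2}\varepsilon^2$ and total cost
at most $Ch_L^{(\beta-\zeta)/2}\varepsilon^{-2}$. The remaining squared bias is
$O(\varepsilon^{4\beta/(\beta+\zeta)})=o(\varepsilon^2)$. Now take $s$ small, then $L$ large with
$\mathcal C_L$ close to $\mathcal C$, and then $n$ nearly optimal.
\end{proof}

The order $\varepsilon^{-2}$ in this regime is known \cite{SST}. The point of the corollary is that
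the costs of the finer levels disappear from the bound on the leading constant.

\section{Example}\label{sec:ex}

\subsection{Setup}

Take a standard normal prior on $\bbR$ and observe the value $0$ with small Gaussian noise. Temper the
likelihood geometrically, so that
$$
\eta_l=\mathcal N(0,9^{-l}),\qquad G_l(u)=\exp(-4\cdot9^lu^2),\qquad n_l=1 .
$$
Let $M_l$ be one random-walk Metropolis step with Gaussian increments of standard deviation
$2.4\cdot3^{-l}$. This is the customary scale in one dimension.

\subsection{Verification of Assumptions}

Condition (A1) is immediate. At every level $\bar G_l\leq3$ and $\eta_l(\bar G_l^2)=9/\sqrt{17}$, so
the limiting effective sample size is about $46\%$. Random-walk Metropolis with Gaussian increments
has a positive spectral gap whenever the negative log-density is strongly convex with Lipschitz
gradient \cite{ALPW}. All the $M_l$ are rescalings of one such kernel. We may therefore take
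$\lambda_l=\lambda\in(0,1]$, independent of $l$ and $L$.

\subsection{Comparison}

\begin{prop}\label{prop:ex}
In this example there are constants $c,C>0$ such that, for all $L\geq2$,
$$
\Vs\leq CL,\qquad \Vp\geq\Vf\geq c\Big(\frac{192}{169}\Big)^L-1 .
$$
\end{prop}

\begin{proof}
The first bound is Corollary \ref{cor:prop}(i) with $l_j=j$. For the second, put $s=2.4$. The kernel
$M_l$ rejects at $u$ with probability $r(3^lu)$, where
$$
r(z)=1-\bbE\big[1\wedge e^{-zs\xi-s^2\xi^2/2}\big],\qquad\xi\sim\mathcal N(0,1).
$$
We have $r(0)=1-(1+s^2)^{-1/2}=8/13$ and $|r(z)-r(0)|\leq s|z|\bbE|\xi|\leq2|z|$. Keeping only the
event that every move is rejected gives
$$
H_0(u)\geq\bar w_L(u)\prod_{l=1}^{L-1}r(3^lu).
$$
On $A=\{|u|\leq3^{-L}/4\}$ we have $\sum_{l<L}3^l|u|\leq1/8$, so the product is at least
$(8/13)^{L-1}(1-13/32)$. Also $\bar w_L\geq3^Le^{-1/32}$ on $A$, and $\eta_L(A)$ does not depend on
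$L$. Hence $\eta_0(H_0^2)\geq c\,3^L(8/13)^{2L}$. Finally $\Vf\geq\cV_0(H_0)=\eta_0(H_0^2)-1$.
\end{proof}

The exponential term comes from the initial sample and not from resampling. By Theorem \ref{th:fk}, it
cannot be removed without using invariance.

\appendix

\section{Notations and Preliminary Results}\label{app:prelim}

Assumption (A1) is in force in all appendices. Constants $c,C>0$ depend only on $L$, the $n_l$ and a
lower bound for $Z$. Conditional expectations given $u$ or $v$ refer to a pair $(u,v)$ with law
$J_l$. We write $\mathcal F_l$ for the $\sigma$-field generated by a run up to level $l$, with
$\mathcal F_{-1}$ trivial.

A \emph{flow} is a collection $a=(a_0,\dots,a_{L-1})$ in $\Bb$ such that
\begin{equation}\label{eq:flow}
\sum_l\bar w_l\,(a_l-M_la_l)=\bar w_L-1 .
\end{equation}
Its \emph{energy} is $\sum_l\cV_l(a_l)/n_l$. By invariance, each summand in \eqref{eq:flow} has
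$\eta_0$-mean zero. So $a_1,\dots,a_{L-1}$ can be chosen freely, and they determine $a_0$ up to an
additive constant.

\begin{lemma}\label{lem:dual}
The infimum of the energy over all flows is $\Vs$. There are $\phi\in L^2(\eta_0)$ and
$S_l\in L^2(J_l)$, with $\eta_0(\phi)=0$ and $S_0(u,v)=\phi(v)$, such that
\begin{gather}
\bbE[S_l\,|\,u]=0,\qquad \bbE[\phi(u)+S_l\,|\,v]=\phi(v),\label{eq:tangent}\\
\sum_ln_lJ_l(S_l^2)=\eta_L(\phi)=\Vs .\label{eq:norm}
\end{gather}
If $M_l$ is reversible, then $\phi(u)+S_l(u,v)$ is symmetric.
\end{lemma}

\begin{proof}
Give $\bigoplus_lL^2(J_l)$ the squared norm $\sum_lJ_l(F_l^2)/n_l$. The vectors
$(\partial_la_l)_l$, with $a$ a flow, form a non-empty affine subspace. Let $F$ be the element of
least norm in its closure, so that $V=\|F\|^2$ is the infimum of the energy. Put $S_l=F_l/n_l$. Then
$\bbE[S_l|u]=0$, and $S_0$ is a centred function $\phi$ of $v$ alone.

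The element $F$ is characterized by orthogonality to differences of flows. These are generated by
adding $a\in\Bb$ to one $a_l$ with $l\geq1$, and $-\bar w_l(a-M_la)$ to $a_0$. Orthogonality
therefore reads
\begin{equation}\label{eq:orth}
J_l(S_l\,\partial_la)=\eta_l\big(\phi\,(a-M_la)\big)\qquad\text{for all }a\in\Bb .
\end{equation}
This also holds for $l=0$, and it extends to $a\in L^2(\eta_l)$. Its left side equals
$J_l(S_l\,a(v))$, which gives the second identity in \eqref{eq:tangent}.

For any flow $a$, orthogonality together with \eqref{eq:orth} and \eqref{eq:flow} gives
$$
V=\sum_lJ_l(S_l\,\partial_la_l)=\eta_L(\phi)-\eta_0(\phi).
$$
Also $V=\sum_ln_lJ_l(S_l^2)$. By \eqref{eq:orth}, $I_l(\phi)\leq J_l(S_l^2)$, and so
$\Vs\geq2V-V=V$. Conversely, for any $\varphi\in L^2(\eta_0)$ and any flow, the definition of $I_l$
applied to $a_l/n_l$ gives
$$
2\big(\eta_L(\varphi)-\eta_0(\varphi)\big)=\sum_l2\eta_l\big(\varphi(a_l-M_la_l)\big)
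\leq\sum_ln_lI_l(\varphi)+\sum_l\frac{\cV_l(a_l)}{n_l}.
$$
Hence $\Vs\leq V$.

Finally, let $J_l$ be symmetric and put $s=\phi(u)+S_l$. The function $s(u,v)-s(v,u)$ lies in the
closed span of the functions of one coordinate. By \eqref{eq:tangent} it is also orthogonal to that
span, so it vanishes.
\end{proof}

\begin{lemma}\label{lem:basic}
For a run whose sizes are all at least $m$, and for $\|\varphi\|_\infty\leq1$,
\begin{equation}\label{eq:azuma}
\bbP\big(|\gamma_l^N(\varphi)-\gamma_l(\varphi)|>s\big)\leq2e^{-ms^2/(8L)} .
\end{equation}
The schemes of Sections \ref{sec:ind} and \ref{sec:one} satisfy (A3).
\end{lemma}

\begin{proof}
Let $\varphi_l=\varphi$ and $\varphi_p=G_pM_{p+1}\varphi_{p+1}$. For a run with sizes $(N_p)$, the
standard telescoping identity \cite{DM} is
$$
\gamma_l^N(\varphi)-\gamma_l(\varphi)=\sum_{p=0}^l\frac{\widehat Z_p}{N_p}\sum_{i=1}^{N_p}
\big\{\varphi_p(U_p^i)-\bbE[\varphi_p(U_p^i)|\mathcal F_{p-1}]\big\}.
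$$
The summands are martingale differences bounded by $2/N_p$. Azuma's inequality gives
\eqref{eq:azuma}.

Given $\mathcal F_{l-1}$, the variable $\check\eta_l^N(\varphi)$ has mean
$\gamma_{l-1}^N(G_{l-1}\varphi)/\gamma_{l-1}^N(G_{l-1})$ and variance at most $1/m$. Hence
$\bbE|\check\eta_l^N(\varphi)-\eta_l(\varphi)|\to0$ as $m\to\infty$. In either scheme $\nu_l^N$ is the
average of $\check\eta_l^N$ over the runs, so $\nu_l^N(\varphi)\to\eta_l(\varphi)$ in probability for
bounded $\varphi$. By \eqref{eq:azuma}, with probability tending to one every run has
$\widehat Z_l\geq Z_l/2$. On that event $\nu_l^N$ is dominated by the average of
$2\check\gamma_l^N/Z_l$, a random measure with mean $2\eta_l$. Approximation by bounded functions and
Markov's inequality give (A3).
\end{proof}

We use two standard results.

\emph{Martingale central limit theorem} \cite[Corollary 3.1 and Theorem 2.23]{HH}. Suppose that a
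martingale difference array satisfies the conditional Lindeberg condition, and that the sum of its
conditional variances tends in probability to a constant $V$. Then its sum converges in law to
$\mathcal N(0,V)$, and its sum of squares tends to $V$ in probability.

\emph{Local asymptotic minimax theorem} \cite[Theorem 3.11.5]{VW}. Let $V>0$. Suppose that for each
$\tau\in\bbR$, under $P_{N,0}$,
\begin{equation}\label{eq:LAN}
\log\frac{dP_{N,\tau}}{dP_{N,0}}=\tau W_N-\frac{\tau^2V}2+o_P(1),\qquad
W_N\Rightarrow\mathcal N(0,V),
\end{equation}
and that $\sqrt N(z_{N,\tau}-z_{N,0})\to\tau V$. Then for all estimators $T_N$ and all $b<\infty$,
$$
\sup_{A\subset\bbR\text{ finite}}\liminf_N\max_{\tau\in A}
\bbE_{N,\tau}\big[b\wedge N(T_N-z_{N,\tau})^2\big]\geq\bbE[b\wedge V\xi^2].
$$

\section{Proofs for Theorem \ref{th:lower}}\label{app:lower}

We may assume that $\Vs>0$. Let $\phi$ and $S_l$ be as in Lemma \ref{lem:dual}. For every $s>0$,
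$$
\sqrt N\,J_l\big(|S_l|\mathbf 1\{|S_l|>s\sqrt N\}\big)
\leq s^{-1}J_l\big(S_l^2\mathbf 1\{|S_l|>s\sqrt N\}\big)\to0 .
$$
The same is then true along some $s_N\to0$ with $s_N\sqrt N\to\infty$. Let $S_l^N$ be
$S_l\mathbf 1\{|S_l|\leq s_N\sqrt N\}$ minus its integral against $M_l(u,dv)$, and write
$S_0^N(u,v)=\phi^N(v)$. Then
\begin{equation}\label{eq:trunc}
\|S_l^N\|_\infty=o(\sqrt N),\qquad J_l|S_l^N-S_l|=o(N^{-1/2}),\qquad J_l\big((S_l^N-S_l)^2\big)\to0 .
\end{equation}
Since $\eta_l\leq\eta_0/Z$, the estimates for $\phi^N-\phi$ hold under every $\eta_l$.

Fix $\tau\in\bbR$ and put $t=\tau/\sqrt N$. For large $N$, define a probability measure and Markov
kernels by
\begin{equation}\label{eq:pert}
\eta_0^t=(1+t\phi^N)\eta_0,\qquad
\widetilde M_l(u,dv)=\Big(1+\frac{tS_l^N(u,v)}{1+t\phi^N(u)}\Big)M_l(u,dv),\quad l\geq1 .
\end{equation}
The corresponding targets and normalizing constant are
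\begin{equation}\label{eq:Zt}
\eta_l^t=\frac{1+t\phi^N}{1+t\eta_l(\phi^N)}\,\eta_l,\qquad Z^t=Z\big(1+t\eta_L(\phi^N)\big).
\end{equation}
The kernels $\widetilde M_l$ are only approximately invariant. The next lemma repairs this by a change
too small for $O(N)$ calls to detect.

\begin{lemma}\label{lem:repair}
There are kernels $M_l^t$ with $\eta_l^tM_l^t=\eta_l^t$ such that
$\Delta_l(u)=\|M_l^t(u,\cdot)-\widetilde M_l(u,\cdot)\|_\tv$ satisfies $\eta_l(\Delta_l)=o(1/N)$. If
$M_l$ is reversible, then $M_l^t$ can be taken reversible.
\end{lemma}

\begin{proof}
The joint law
$$
\widetilde J=\eta_l^t\otimes\widetilde M_l=\frac{1+t\phi^N(u)+tS_l^N(u,v)}{1+t\eta_l(\phi^N)}\,J_l
$$
has first marginal $\eta_l^t$. By \eqref{eq:tangent} and \eqref{eq:trunc}, its second marginal is
within $o(1/N)$ of $\eta_l^t$ in total variation. A maximal coupling gives a kernel that carries this
marginal to $\eta_l^t$ and moves the point with probability $o(1/N)$. Let $M_l^t$ be $\widetilde M_l$
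followed by that kernel.

In the reversible case, the symmetry in Lemma \ref{lem:dual} and \eqref{eq:trunc} show that
$\widetilde J$ is within $o(1/N)$ of its transpose $\widetilde J^{\mathsf T}$. Instead let $M_l^t$ be
the Metropolis--Hastings kernel that proposes from $\widetilde M_l$ and accepts with probability
$1\wedge d\widetilde J^{\mathsf T}/d\widetilde J$. It is $\eta_l^t$-reversible, and its mean rejection
probability is $o(1/N)$.

In both cases $\eta_l^t(\Delta_l)=o(1/N)$, and $\eta_l\leq2\eta_l^t$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) The collection $\sfm^t=(\eta_0^t,M_1^t,\dots,M_{L-1}^t)$ is a model, and $d(\sfm,\sfm^t)\to0$.
Let $Q_{N,\tau}$ be the law of the record under $\sfm^t$. Let $P_{N,\tau}$ be its law when the calls
are answered according to \eqref{eq:pert}, so that $P_{N,0}$ is the law under $\sfm$.

Denote the level, input and output of call $i$ by $l_i,u_i,v_i$. Then
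$dP_{N,\tau}/dP_{N,0}=\prod_i(1+X_i)$, where
$$
X_i=\frac{tS^N_{l_i}(u_i,v_i)}{1+t\phi^N(u_i)}
$$
and the denominator is omitted if $l_i=0$. Put $W_N=N^{-1/2}\sum_iS_{l_i}^N(u_i,v_i)$. Under
$P_{N,0}$ this is a sum of martingale differences which tend to zero uniformly. The functions
$\sigma_l^N(u)=\int S_l^N(u,v)^2M_l(u,dv)$ converge in $L^1(\eta_l)$, and $\sigma_0^N$ is constant.
By (A3) and \eqref{eq:norm}, the conditional variances sum to
$$
\sum_l\frac{N_l}N\,\nu_l^N(\sigma_l^N)\longrightarrow\sum_ln_lJ_l(S_l^2)=\Vs
$$
in probability. The martingale central limit theorem applies to $W_N$. Since
$\|t\phi^N\|_\infty\to0$, it also gives $\sum_iX_i^2\to\tau^2\Vs$. For the same reason, the
martingale $\sum_iX_i-\tau W_N$ has conditional variances summing to $o_P(1)$, so it is $o_P(1)$.
Expanding $\log(1+X_i)$ gives \eqref{eq:LAN} with $V=\Vs$. In particular $P_{N,\tau}$ is contiguous
to $P_{N,0}$.

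Next let $\Sigma=\sum_{i:\,l_i\geq1}\Delta_{l_i}(u_i)$. Lemma \ref{lem:repair} and (A3), applied to
$\varphi_N=N\Delta_l$, give $\Sigma\to0$ in probability under $P_{N,0}$. By contiguity the same holds
under $P_{N,\tau}$. Couple the records under $P_{N,\tau}$ and $Q_{N,\tau}$ maximally at each call,
for as long as they agree. The probability that they first disagree at a call where the partial sum of
$\Sigma$, including that call, is at most $s$ does not exceed $s$. Hence
$$
\|P_{N,\tau}-Q_{N,\tau}\|_\tv\leq s+P_{N,\tau}(\Sigma>s)\qquad\text{for every }s>0,
$$
and the left side tends to zero.

By \eqref{eq:Zt} and \eqref{eq:norm}, $z_{N,\tau}=Z^t/Z$ satisfies
$\sqrt N(z_{N,\tau}-1)\to\tau\Vs$. Apply the local asymptotic minimax theorem to $T_N/Z$. For
$b<\infty$ the loss is bounded, so $P_{N,\tau}$ can be replaced by $Q_{N,\tau}$. Since $Z^t/Z\to1$,
the error can be normalized by $Z^t$ in place of $Z$. This proves (i) for finite $b$, including the
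reversible case. The case $b=\infty$ follows by monotonicity.

(ii) Approximate $\phi$ and $S_l$ in $L^2$ by bounded $\phi'$ and $S_l'$, with $\eta_0(\phi')=0$,
$S_0'=\phi'(v)$ and $\bbE[S_l'|u]=0$. For $l\geq1$ the defect
$$
D(v)=\phi'(v)-\bbE[\phi'(u)+S_l'\,|\,v]
$$
is bounded, has $\eta_l$-mean zero and is small in $L^2(\eta_l)$. By (A2), the product measure
$\eta_l\otimes\eta_l$ has a density $k\leq1/\rho$ with respect to $J_l$. The function $k(u,v)D(v)$
has conditional mean $0$ given $u$, and $D(v)$ given $v$. Add it to $S_l'$, and set $S_l'(u,\cdot)=0$
on the exceptional null set of $u$. We obtain bounded exact solutions of \eqref{eq:tangent} that are
arbitrarily close to $(\phi,S_l)$.

With these in place of $(\phi^N,S_l^N)$, formula \eqref{eq:pert} defines a model for all small $t$,
and no repair is needed. For fixed $N$ the likelihood ratio has a bounded derivative in $t$ near zero.
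Its derivative at zero is $\sum_iS'_{l_i}(u_i,v_i)$. By (A3) and bounded convergence, this sum has
variance $N\{\sum_ln_lJ_l(S_l'^2)+o(1)\}$. Differentiating $\bbE_t[T_N]=Z(1+t\eta_L(\phi'))$ and
using the Cauchy--Schwarz inequality gives
$$
\liminf_N\frac{N\Var_\sfm(T_N)}{Z^2}\geq\frac{\eta_L(\phi')^2}{\sum_ln_lJ_l(S_l'^2)} .
$$
By \eqref{eq:norm}, the right side can be made arbitrarily close to $\Vs$.
\end{proof}

\section{Proofs for Theorem \ref{th:upper}}\label{app:upper}

Given $\theta$, put $f_0=g_0=0$ and $\|\theta\|=1+\max_l(\|f_l\|_\infty\vee\|g_l\|_\infty)$. Define,
backwards in $l$,
\begin{equation}\label{eq:rec}
e_L=1,\qquad a_l=G_le_{l+1}-f_l,\qquad e_l=f_l+M_la_l .
\end{equation}
Then $\|a_l\|_\infty\leq C\|\theta\|$. Let
\begin{equation}\label{eq:Vtheta}
\begin{gathered}
s_l^2(\theta)=\Var_{J_l}\big(a_l(v)-g_l(u)\big)=\cV_l(a_l)+\Var_{\eta_l}(M_la_l-g_l),\\
V(\theta)=\sum_l\frac{Z_l^2\,s_l^2(\theta)}{Z^2\,n_l}.
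\end{gathered}
\end{equation}

\begin{lemma}\label{lem:var}
For a run with sizes $(m_l)$ and $m=\min_lm_l$,
$$
\Big|\Var\,T(\theta)-\sum_l\frac{Z_l^2s_l^2(\theta)}{m_l}\Big|\leq\frac{C\|\theta\|^2}{m^{3/2}},
\qquad \bbE\big[(T(\theta)-Z)^4\big]\leq\frac{C\|\theta\|^4}{m^2}.
$$
\end{lemma}

\begin{proof}
Let $X_l^i=a_l(U_l^i)-g_l(\check U_l^i)$, the last term being absent for $l=0$. Put
$$
\Lambda_l=\frac{\widehat Z_l}{m_l}\sum_{i=1}^{m_l}\big\{X_l^i-\bbE[X_l^i|\mathcal F_{l-1}]\big\}.
$$
For $l\geq1$,
$$
\Lambda_l=\gamma_l^N(a_l)-\check\gamma_l^N(g_l)-\gamma_{l-1}^N\big(G_{l-1}(M_la_l-g_l)\big).
$$
By \eqref{eq:rec}, this is $\gamma_l^N(G_le_{l+1})-\gamma_{l-1}^N(G_{l-1}e_l)$ minus the $l$th term of
\eqref{eq:Xi}. Also $\Lambda_0=\gamma_0^N(G_0e_1)-e_0$, where $e_0=\eta_0(a_0)$ is a constant. Summing
gives $\sum_l\Lambda_l=T(\theta)-e_0$, and taking expectations gives $e_0=Z$. So $T(\theta)-Z$ is a
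sum of martingale differences, of which $m_l$ are bounded by $C\|\theta\|/m_l$ for each $l$. Azuma's
inequality gives the fourth moment bound.

The term $\Lambda_0$ has variance $s_0^2(\theta)/m_0$. For $l\geq1$ write
$\mu=G_{l-1}\gamma_{l-1}^N$ and $\varphi_k(u)=\int(a_l(v)-g_l(u))^kM_l(u,dv)$. Since
$\mu(1)=\widehat Z_l$,
$$
m_l\,\bbE[\Lambda_l^2|\mathcal F_{l-1}]=\mu(1)\mu(\varphi_2)-\mu(\varphi_1)^2 .
$$
With $\gamma_l$ in place of $\mu$, the right side equals $Z_l^2s_l^2(\theta)$. By \eqref{eq:azuma},
this replacement changes the expectation by at most $C\|\theta\|^2m^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:inf}
We have $\inf_\theta V(\theta)=\lim_{K\to\infty}\inf_{\Theta_K}V=\Vs$. For fixed $\theta$, the map
$\sfm\mapsto V(\theta)$ is continuous with respect to $d$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $w_l(a_l-M_la_l)=w_{l+1}e_{l+1}-w_le_l$. These terms sum to $w_L-Z$, so
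$(Z_la_l/Z)_l$ is a flow. Its energy is at most $V(\theta)$, with equality when $g_l=M_la_l$ for
$l\geq1$. Any bounded $a_1,\dots,a_{L-1}$ can be obtained from \eqref{eq:rec} by choosing
$f_{L-1},\dots,f_1$ in turn. So every flow arises, up to a constant in $a_0$, and Lemma
\ref{lem:dual} gives $\inf_\theta V(\theta)=\Vs$.

The kernel $M_l$ is a contraction of $L^2(\eta_l)$. Multiplication by $G_l$ is a contraction from
$L^2(\eta_{l+1})$ to $L^2(\eta_l)$. Hence $V$ is continuous in the $L^2(\eta_l)$ norms of $f_l$ and
$g_l$, and density of the dictionary gives the limit in $K$.

Now let $\sfm'\to\sfm$. We have
$$
\int\eta_l(du)\|M_l'(u,\cdot)-M_l(u,\cdot)\|_\tv\leq2\|J_l'-J_l\|_\tv\to0 .
$$
Backward induction in \eqref{eq:rec} shows that the uniformly bounded functions $a_l'$ tend to $a_l$
in $L^2(\eta_l)$. Since $J_l'\to J_l$ in total variation and $Z_l'\to Z_l$, continuity follows.
\end{proof}

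\begin{lemma}\label{lem:split}
In the setting of Section \ref{sec:one}, for every bounded measurable $\Psi$,
\begin{equation}\label{eq:split}
\bbE\big[\Omega\,\Psi(\text{the $R$ groups})\big]
=\bbE\big[\Psi(\text{$R$ independent runs with sizes }(m_l))\big].
\end{equation}
The extraction fails with probability $\pi_N\leq CR\exp(-c\sqrt N/K^2)$.
\end{lemma}

\begin{proof}
A parent can be chosen in two stages. First choose a label, which is a group or the ungrouped
remainder, with probability proportional to its total weight. Then choose a member with probability
proportional to $G_{l-1}$. Success at level $l$ and membership of the new groups depend only on the
labels. Given $\mathcal F_{l-1}$ and any successful labels, the new groups are independent, and each
is one step of the sampler applied to the corresponding old group. Weighting by the indicator of
success divided by $q_l$ therefore gives exactly the transition of $R$ independent runs. Induction
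proves \eqref{eq:split}, and its analogue at each intermediate level.

The weights $1/q_l$ are at least one. So the law of the groups, restricted to success up to level
$l-1$, is dominated by that of independent runs. Put $s=1/K$. The average of $G_{l-1}$ in a run is
$\widehat Z_l/\widehat Z_{l-1}$. Apply \eqref{eq:azuma} to each group and to the whole run. Outside an
event of probability $CR\exp(-cs^2\sqrt N)$, either the extraction has already failed, or all these
averages lie within a factor $1\pm s/8$ of $\eta_{l-1}(G_{l-1})$. In the latter case, for large $N$,
$$
N_lp_r\geq\Big(1-\frac s4\Big)\frac{N_lm_{l-1}}{N_{l-1}}
\geq\Big(1-\frac s2\Big)(1-s)^{l-1}\frac{N_l}R ,
$$
and so $m_l\leq(1-s/2)N_lp_r$. By the Chernoff bound, group $r$ has fewer than $m_l$ offspring with
conditional probability at most $\exp(-s^2N_lp_r/8)$. Sum over $r$ and $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
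\emph{Positivity and unbiasedness.} Since $|\Xi^r(\widehat\theta)|\leq B$, induction in
\eqref{eq:bank} gives $Y_r\geq\widehat Z_L^r>0$. We also have $\Zi\leq1+B$. The parameter
$\iota_r\widehat\theta$ is a function of the runs before $r$, and
$Y_r-Y_{r-1}=T^r(\iota_r\widehat\theta)$. Thus $Y_r-rZ$ is a martingale and $\bbE[\Zi]=Z$. Identity
\eqref{eq:split} gives $\bbE[\Zo]=Z$. This proves (i).

\emph{Variance of $\Zi$.} We work along an arbitrary sequence of models $\sfm_N\to\sfm$. Let
$v(\theta)=N\Var\,T^1(\theta)/(RZ^2)$, and let $\widehat v(\theta)$ be the same expression with the
sample variance of the first $R_0$ runs. Since $N/(Rm_l)\to1/n_l$, Lemma \ref{lem:var} gives,
uniformly on $\Theta_K$,
\begin{equation}\label{eq:vV}
v(\theta)=(1+o(1))V_{\sfm_N}(\theta)+O(K^4N^{-1/4}).
\end{equation}
On $\Theta_K$, the variable $T^1(\theta)$ is a linear combination of $\widehat Z_L^1$ and of the values
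of $\Xi^1$ at single dictionary elements. The absolute values of the coefficients sum to at most
$CK^2$. By Lemma \ref{lem:var}, each of these variables has centred fourth moment at most
$C(R/N)^2$. Each of their sample covariances therefore has mean absolute error at most
$C(R/N)R_0^{-1/2}$, and
$$
\bbE\sup_{\Theta_K}|\widehat v-v|\leq CK^4R_0^{-1/2}\to0 .
$$
Since $\widehat\theta$ minimizes $\widehat v$, we get $\bbE[v(\widehat\theta)]\leq v(\theta)+o(1)$ for
each fixed $\theta\in\bigcup_K\Theta_K$. By \eqref{eq:vV} and Lemma \ref{lem:inf},
\begin{equation}\label{eq:erm}
\limsup_N\bbE[v(\widehat\theta)]\leq\Vs(\sfm).
\end{equation}

For $r\geq R_0$ and large $N$, the total $Y_r$ has mean $rZ\geq2B$ and variance at most $r(1+B)^2$.
Chebyshev's inequality gives $\bbP(\iota_r=0)\leq CB^2/R_0\to0$, uniformly in $r>R_0$. Also
$R_0/R\to0$, and $v(0)$ is bounded. The conditional variances of the martingale increments of
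$\sqrt N(\Zi/Z-1)$ sum to
\begin{equation}\label{eq:bracket}
\frac1R\sum_{r=1}^R\big\{\iota_r\,v(\widehat\theta)+(1-\iota_r)\,v(0)\big\}.
\end{equation}
By \eqref{eq:erm}, the limit superior of the mean of \eqref{eq:bracket} is at most $\Vs(\sfm)$. As the
sequence $\sfm_N$ was arbitrary, this proves (iii) for $\Zi$.

\emph{Limit law of $\Zi$.} Take $\sfm_N=\sfm$. By \eqref{eq:vV} and Lemma \ref{lem:inf},
$v(\widehat\theta)\geq\Vs-o(1)$ surely. With \eqref{eq:erm}, this shows that $v(\widehat\theta)\to\Vs$
in $L^1$. Hence \eqref{eq:bracket} tends to $\Vs$ in $L^1$, which gives the limit of the variance. By
Lemma \ref{lem:var}, the fourth moments of the increments sum to at most $CK^8/R\to0$. The martingale
central limit theorem gives (ii) for $\Zi$.

\emph{The single run.} Let $Z'$ be the estimator \eqref{eq:bank} computed from the groups if the
extraction succeeds, and zero otherwise. On success $\Omega\geq1$, and $\bbE[\Omega]=1$. By
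\eqref{eq:split}, the laws of $Z'$ and $\Zi$ are therefore within $\pi_N$ in total variation, and
$$
\bbE|\Zo-Z'|\leq(1+B)\,\bbE[(\Omega-1)_+]=(1+B)\pi_N=o(N^{-1/2}).
$$
These bounds hold along any sequence $\sfm_N\to\sfm$. The function $z\mapsto b\wedge z^2$ is bounded
and Lipschitz, so (ii) and (iii) for $\Zo$ follow from the statements for $\Zi$.
\end{proof}

\section{Proofs for Theorem \ref{th:fk} and Corollary \ref{cor:eff}}\label{app:fk}

\begin{proof}[Proof of Theorem \ref{th:fk}]
Put $\gamma_l=Z_l\eta_l$. Lemma \ref{lem:basic} holds with the same proof, with $\check\eta_l$ as the
limit in (A3). Lemma \ref{lem:split} does not use invariance.

For the lower bound take $S_l=\partial_lH_l/n_l$, which is bounded. Put $M_l^t=(1+tS_l)M_l$ for
$0\leq l<L$. This is a member of the enlarged class, and it tends to $\sfm$ as $t\to0$. The expansion
in Appendix \ref{app:lower} gives \eqref{eq:LAN} with $V=\sum_ln_lJ_l(S_l^2)=\Vf$. The normalizing
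constant is a polynomial in $t$, with derivative $Z\sum_lJ_l(S_l\,H_l(v))=Z\Vf$ at zero. The local
asymptotic minimax theorem applies if $\Vf>0$, and otherwise there is nothing to prove.

For the upper bound let all $f_l=0$. Then $\Xi(\theta)$ has mean zero for arbitrary kernels, and
$a_l=ZH_l/Z_l$. Lemma \ref{lem:var} holds with the variance of $M_la_l-g_l$ in \eqref{eq:Vtheta}
taken under $\check\eta_l$; in its proof, $\mu$ is now compared with $Z_l\check\eta_l$. The infimum of
$V(\theta)$ over $g$ is $\Vf$, attained at $g_l=M_la_l$. The density and continuity arguments of Lemma
\ref{lem:inf} apply, with $M_l$ regarded as a contraction from $L^2(\eta_l)$ to
$L^2(\check\eta_l)$. The proof of Theorem \ref{th:upper} uses nothing else.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eff}]
At $\theta=0$, the flow in Lemma \ref{lem:inf} is $(H_l)_l$. Its energy is $\Vf$, and
$$
\Vp=V(0)=\Vf+\sum_{l=1}^{L-1}\frac{\Var_{\eta_l}(M_lH_l)}{n_l}.
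$$
This gives the inequalities. Since $\eta_l(H_l)=1$, equality $\Vp=\Vf$ means that $M_lH_l=1$ for all
$l\geq1$. By backward induction, this is equivalent to $M_l\bar G_l=1$ for all $l\geq1$. In that case
$H_l=\bar G_l$ and $\partial_lH_l=\bar G_l(v)-1$. This flow has least energy if and only if
\eqref{eq:orth} holds with $S_l=(\bar G_l(v)-1)/n_l$ and $\phi=(\bar G_0-1)/n_0$. That is the second
condition.
\end{proof}

\end{document}
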